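\documentclass[conference,a4paper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,dsfont,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\dff}{\triangleq}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\LP}{\mathcal{L}_{\rm P}}
\newcommand{\LL}{\mathcal{L}_{\rm L}}
\newcommand{\one}{\mathds{1}}

\begin{document}

\title{Quickest Search for a Change Point with an Unknown Post-Change Distribution: How Many Must Be Missed?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sequence of independent observations undergoes $s$ transient changes of one sample each, and a decision maker must stop exactly at one of them. For a known post-change distribution, the rule proposed in the literature is the memoryless Shewhart test. This paper determines what memory can gain when the changes share one {\em unknown} distribution, so that missed change-points serve as training data. For any post-change family dominated by the nominal distribution, the maximin probability of success over a horizon $n$ is characterized to within $\delta$, up to a factor polynomial in $s/\delta$ in the horizon. Two regimes are then solved for a Gaussian mean shift of known size and unknown direction. In the first, $s$ is fixed, the average run length is $\eta$, the dimension is proportional to $\log\eta$, and the squared shift is $2r\log\eta$ with $r>1$. Apart from boundary cases, the optimal Pollak-like value tends to $(s-k_0)^+$ for an explicit integer $k_0$, while for $k_0\geq1$ the value of memoryless rules tends to zero. In the second, the dimension is $n^a$ with $0<a<1$ and the squared shift is $2r\log n$. The number of change-points needed is $n^{\sigma+o(1)}$ for an explicit four-piece exponent $\sigma<1$, against $n^{1-o(1)}$ for memoryless rules. On one piece the exponent is that of a known direction, and on two others the threshold is located within a factor $1+o(1)$.
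\end{abstract}

\section{Introduction}

Intermittent faults, repeated probes of a network, and pulses from an unidentified emitter all appear to a monitoring system as brief departures from nominal behavior. Each departure must be acted on while it lasts, but it may be enough to act on any one of them. The form of the departure is often unknown, even though it is the same every time. An occurrence that is missed therefore still carries information about the next one.

Classical quickest detection deals with one persistent change and measures the average delay. Heydari and Tajer~\cite{HT} introduced a search problem with several transient changes, in which the aim is to stop exactly at one of the change-points. For known distributions they state that the Shewhart test, which looks only at the current sample, is optimal under a Pollak-like and a Lorden-like criterion. Their recent work~\cite{TH} allows longer detection windows and also assumes known distributions. The probability maximizing approach behind these criteria goes back to~\cite{Boj}. For a {\em single} change it has been extended to an unknown post-change distribution, with a prior in~\cite{PK} and in the worst case over finitely many alternatives in~\cite{Mou}. In both cases a memoryless test remains exactly optimal.

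This paper shows that these two lines of results cannot be combined, and finds the limits that replace them. All changes are taken to last one sample. There are three main results.
\begin{enumerate}
\item For any family of post-change distributions dominated by the nominal one, Theorem~\ref{th:general} gives non-asymptotic upper and lower bounds on the probability of stopping at one of $s$ change-points among $n$ samples. Roughly, success is possible exactly when some $j$ of the post-change samples have a joint mixture likelihood ratio above $n^j$. The bounds match up to an additive error $\delta$ and a factor polynomial in $s/\delta$ in $n$.
\item For a Gaussian shift of unknown direction, with dimension and squared shift logarithmic in the average run length, Theorem~\ref{th:log} finds the limit of the optimal Pollak-like value for fixed $s$. It assumes that the shift would be detectable if its direction were known, and it excludes boundary cases. There is an example with $s=2$ in which this limit is $1$, while the limit for memoryless rules and the limit of the optimal Lorden-like value are $0$.
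\item In dimension $n^a$, $0<a<1$, with squared shift $2r\log n$, Theorem~\ref{th:poly} gives the exponent of the number of change-points needed, for every $r>0$. If $2\sqrt r+\sqrt a\leq1$, not knowing the direction costs nothing in the exponent. If $2\sqrt r+\sqrt a>1$ and $r<1-a$, the probability of success jumps from $0$ to $1$ at an explicit threshold.
\end{enumerate}

The closest work in high dimensions has other objectives. Charts for one multivariate transient are analyzed in~\cite{WS}, and~\cite{GIZ} studies how missed changes harm the tracking of a mean. The exponent for a known direction corresponds to the boundary of the maximum test for sparse mixtures~\cite{DJ}. Offline tests for the presence of a rare component are studied in~\cite{LMM}, for a bounded shift of unknown direction, and in~\cite{BI}, for a submatrix. Such testing bounds cannot give our third result, because in part of its range the presence of the changes is detectable long before any one of them can be caught.

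Several of our tools are borrowed. Estimating the post-change parameter from past samples only is the nonanticipating method of~\cite{LP}, and the choice of a window with few false alarms is from~\cite{Lai}. The condition on subsets is in the spirit of expectation thresholds~\cite{KK} and their treatment by truncated second moments~\cite{MNSZ}. The jump in the third result is an all-or-nothing transition of the kind known in sparse estimation~\cite{BMR,NZ}, and as in~\cite{NZ} we use a conditional second moment.

Section~\ref{sec:model} sets up the problem. Section~\ref{sec:few} treats general families and logarithmic dimension, and Section~\ref{sec:many} treats polynomial dimension. Section~\ref{sec:num} evaluates the formulas, and Section~\ref{sec:con} concludes.

\section{Model and Formulation}\label{sec:model}

\subsection{Data Model}

Let $\gamma=\{\gamma_1<\dots<\gamma_s\}\subset\mathbb N$ be an unknown, non-random set of change-points with $\gamma_{i+1}-\gamma_i\geq2$. The observations are independent, with
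\begin{align}
X_t\sim F_0\ \text{ for } t\notin\gamma\ ,\qquad X_t\sim F_\theta\ \text{ for } t\in\gamma\ .
\end{align}
This is the model of~\cite{HT} with duration $T=1$, except that $\theta\in\Theta$ is unknown. We assume that $\ell_\theta\dff dF_\theta/dF_0$ exists and is jointly measurable. The law of the sequence is denoted by $\P_{\theta,\gamma}$, and by $\P_\infty$ when there is no change. The symbols $\E_0$ and $\E_\theta$ refer to a single sample from $F_0$ and $F_\theta$.

In the {\em Gaussian model}, $\Theta$ is the unit sphere of $\mathbb R^d$, $F_0=\mathcal N(0,I_d)$, and $F_\theta=\mathcal N(\mu\theta,I_d)$ with $\mu$ known. Thus $\ell_\theta(x)=\exp(\mu\langle\theta,x\rangle-\mu^2/2)$. In this model $\pi$ always denotes the uniform distribution on the sphere.

\subsection{Problem Formulation}

Let $\F_t\dff\sigma(X_1,\dots,X_t)$. As in~\cite{TH}, a rule $\tau$ is a stopping time that may use the whole past and an independent random seed. It is {\em memoryless} if its decision at time $t$ depends only on $t$, $X_t$, and a fresh coin. For a given $s$, the criteria of~\cite{HT} with the worst case also taken over $\theta$ are
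\begin{align}
\LP(\tau)&\dff\inf_{\theta,\gamma}\sum_{i=1}^s\P_{\theta,\gamma}(\tau=\gamma_i\mid\tau\geq\gamma_i)\ ,\\
\LL(\tau)&\dff\inf_{\theta,\gamma}\sum_{i=1}^s\operatorname*{ess\,inf}\ \P_{\theta,\gamma}(\tau=\gamma_i\mid\F_{\gamma_i-1},\tau\geq\gamma_i)\ .
\end{align}
A probability conditioned on a null event may be given any fixed value in $[0,1]$. A rule is {\em feasible} if $\E_\infty\{\tau\}\geq\eta$. We write $\LP^*$ and $\LL^*$ for the suprema over feasible rules.

We also study the unconditional probability of success when the change-points lie within a horizon $n\geq2s$:
\begin{align}
\cC(\tau)\dff\inf_{\theta}\ \inf_{\gamma\subset[1,n],\,|\gamma|=s}\P_{\theta,\gamma}(\tau\in\gamma)\ ,\qquad \cC^*(s,n)\dff\sup_\tau\cC(\tau)\ .
\end{align}
A false alarm counts as a failure here, so the supremum is over all rules. If $\gamma\subset[1,n]$ has more than $s$ elements, then still $\P_{\theta,\gamma}(\tau\in\gamma)\geq\cC(\tau)$, since the later change-points do not affect the data up to $\gamma_s$.

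\section{Quickest Search Rules}\label{sec:few}

We first bound the objective functions, then define a Shewhart test that learns, and finally show that it meets the bounds. For a prior $\pi$ on $\Theta$ and a finite index set $S$, let
\begin{align}
\Lambda(X_S)\dff\int\prod_{t\in S}\ell_\theta(X_t)\,\pi(d\theta)\ ,\qquad \Lambda(X_\emptyset)=1\ .
\end{align}
Draw $\theta\sim\pi$, and then draw $Y_1,\dots,Y_s$ independently from $F_\theta$. For $m>0$ define
\begin{align}
\Pi_s(m;\pi)\dff\P\big(\Lambda(Y_S)>m^{|S|}\text{ for some }S\subset\{1,\dots,s\}\big)\ ,\qquad \Pi_s(m)\dff\inf_\pi\Pi_s(m;\pi)\ .
\end{align}
When $\theta$ is known, $\Lambda$ is a product, and the event occurs only if it occurs for a singleton $S$. It is then the event that a Shewhart test with threshold $m$ is triggered by one of the $Y_i$.

\subsection{Upper Bounds on the Objective Functions}

\begin{theorem}[Upper Bound]\label{th:up}
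Let $n\geq2s$, $N=\lfloor n/(2s)\rfloor$, $m>0$, and $x=sm/N$. Let $\P$ be the law under which $\theta\sim\pi$ and each $\gamma_i$ is uniform on the even instants of $(2N(i-1),2Ni]$, all independently. Every rule satisfies
\begin{align}
\P(\tau\in\gamma)&\leq\Pi_s(m;\pi)+\sqrt{xe^x}\ ,\label{eq:upa}\\
\P(\tau\leq n)&\leq\Pi_s(m;\pi)+\sqrt{e^x\,\P_\infty(\tau\leq n)}\ .\label{eq:upb}
\end{align}
\end{theorem}
\begin{IEEEproof}
Let $W_\gamma\dff\Lambda(X_\gamma)\one\{\Lambda(X_S)\leq m^{|S|}\text{ for all }S\subset\gamma\}$, and set
\[
R\dff N^{-s}\sum_\gamma W_\gamma\ ,\qquad R_t\dff N^{-s}\sum_{\gamma\ni t}W_\gamma\ .
\]
The indicator vanishes with $\P$-probability $\Pi_s(m;\pi)$. By a change of measure, the left sides of \eqref{eq:upa} and \eqref{eq:upb} exceed $\Pi_s(m;\pi)$ by at most $\E_\infty\{\max_tR_t\}$ and $\E_\infty\{R\one\{\tau\leq n\}\}$, respectively.

For two configurations let $J=|\gamma\cap\gamma'|$. Dropping the indicator in $W_{\gamma'}$ and integrating out the samples in $\gamma'\setminus\gamma$ gives
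\[
\E_\infty\{W_\gamma W_{\gamma'}\}\leq\E_\infty\{W_\gamma\Lambda(X_{\gamma\cap\gamma'})\}\leq m^J\ .
\]
For independent configurations, $J$ is binomial with parameters $s$ and $1/N$. Hence $\E_\infty\{R^2\}\leq\E\{m^J\}\leq e^x$ and $\sum_t\E_\infty\{R_t^2\}\leq\E\{Jm^J\}\leq xe^x$. Both claims follow from the Cauchy--Schwarz inequality.
\end{IEEEproof}

The {\em logarithmic regime} is the Gaussian model with $\eta\to\infty$ and
\begin{align}
L=\log\eta\ ,\qquad \mu^2=2rL\ ,\qquad d/L\to b\ ,
\end{align}
where $s$, $r>1$, and $b>0$ are fixed. If $\theta$ were known, the Shewhart test would have value $s-o(1)$ under both criteria. Define
\begin{align}\label{eq:f}
f(k)\dff k(r-1)-\frac b2\log\Big(1+\frac{2kr}{b}\Big)\ .
\end{align}
This function is strictly convex, with $f(0)=0$, $f'(0)=-1$, and $f(\infty)=\infty$. It therefore has one positive root $\kappa$. As part of the regime we assume that $\kappa$ is not an integer, and we put $k_0\dff\lfloor\kappa\rfloor$.

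\begin{lemma}\label{le:laplace}
In the logarithmic regime, for fixed $k$ and independent $Y_1,\dots,Y_k\sim F_\theta$, we have $L^{-1}\log\Lambda(Y_1,\dots,Y_k)\to k+f(k)$ in probability. The law of this variable does not depend on $\theta$.
\end{lemma}
\begin{IEEEproof}
Let $V=\|Y_1+\dots+Y_k\|$. Then $V^2/L\to kb+2rk^2$ in probability, and $\Lambda=e^{-k\mu^2/2}\int e^{\mu Vv_1}\pi(dv)$. The coordinate $v_1$ has density $e^{o(L)}(1-z^2)^{(d-3)/2}$. By Laplace's method the limit is
\[
-kr+\max_{|z|<1}\Big\{z\sqrt{2kr(b+2kr)}+\frac b2\log(1-z^2)\Big\}\ .
\]
The maximum is attained at $z=\sqrt{2kr/(b+2kr)}$, which gives $k+f(k)$.
\end{IEEEproof}

\begin{lemma}\label{le:uplog}
In the logarithmic regime, $\LP^*\leq(s-k_0)^++o(1)$. If $k_0\geq1$, then $\LL^*\to0$.
\end{lemma}
\begin{IEEEproof}
Assume $k_0\geq1$, as otherwise there is nothing to prove. Let $\tau$ be feasible and $n=\lfloor\eta/L\rfloor$. There is a $t_0\geq0$ with $\P_\infty(\tau>t_0)>0$ and $\P_\infty(\tau\leq t_0+n\mid\tau>t_0)\leq n/\eta$. Otherwise we would have $\E_\infty\{\tau\}<n\sum_{i\geq0}(1-n/\eta)^i=\eta$.

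Given $\tau>t_0$, the time $\tau-t_0$ is a rule for the later samples. Its seed includes the first $t_0$ samples, and has the same law under $\P_\infty$ and under all configurations with $\gamma_1>t_0$. Apply \eqref{eq:upb} to it with $k\leq k_0$ change-points and $m=N/k=\eta^{1-o(1)}$. Since $f(1),\dots,f(k)<0$, Lemma~\ref{le:laplace} gives $\Pi_k(m;\pi)\to0$. Thus
\begin{align}\label{eq:window}
\P(\tau\leq t_0+n\mid\tau>t_0)=o(1)\ ,
\end{align}
uniformly in $\tau$.

Take $k=\min\{s,k_0\}$, fix $\theta,\gamma_1,\dots,\gamma_k$ for which \eqref{eq:window} holds, and put any other change-points later. The first $k$ terms of $\LP$ sum to $o(1)$, and each other term is at most $1$. This proves the first claim.

Next let $q(\theta,t)\dff\P_{\theta,\{t\}}(\tau=t\mid\tau\geq t)$. For $t\in\gamma$, the conditional probability in $\LL$ is a function of the past that does not depend on the rest of $\gamma$, and all laws of the past are equivalent. Its essential infimum is therefore at most $q(\theta,t)$. By \eqref{eq:window} with $k=1$, and since $\P_\infty(\tau\geq t\mid\tau>t_0)\geq1-n/\eta$ in the window, the average of $q$ over $\theta\sim\pi$ and $t\in\{t_0+2,\dots,t_0+2\lfloor n/2\rfloor\}$ with $t-t_0$ even is $o(1)$. Hence for some $\theta$ there are $s$ such instants whose values sum to $o(1)$.
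\end{IEEEproof}

\subsection{Predictive Shewhart Test}

Fix a prior $\pi$, a weight $\epsilon>0$, and a threshold $h$. Define
\begin{align}
\Phi_t\dff\int\prod_{i\leq t}\big(1+\epsilon\ell_\theta(X_i)\big)\pi(d\theta)=\sum_{S\subset[1,t]}\epsilon^{|S|}\Lambda(X_S)\ ,\qquad \hat\ell_t\dff\frac1\epsilon\Big(\frac{\Phi_t}{\Phi_{t-1}}-1\Big)\ .
\end{align}
The statistic $\hat\ell_t$ is the average of $\ell_\theta(X_t)$ over a distribution on $\Theta$ computed from the earlier samples. The test is
\begin{align}
\tau_{\rm p}\dff\inf\{t:\hat\ell_t\geq h\}\ .
\end{align}
At every $t\notin\gamma$ we have $\E\{\hat\ell_t\mid\F_{t-1}\}=1$. The conditional probability of a false alarm is thus at most $1/h$, even after missed change-points, and $\E_\infty\{\tau_{\rm p}\}\geq h$.

\subsection{Optimality of the Predictive Shewhart Test}

\begin{lemma}\label{le:pred}
Let $\epsilon=1/(3sh)$. For every $\theta$ and every $\gamma\subset[1,n]$ of size $s$,
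\[
\P_{\theta,\gamma}(\tau_{\rm p}\in\gamma)\geq\P_{\theta,\gamma}\big(\Lambda(X_S)>(3sh)^{|S|}\text{ for some }S\subset\gamma\big)-n/h\ .
\]
\end{lemma}
\begin{IEEEproof}
By Markov's inequality, $\sum_{t\leq n,\,t\notin\gamma}\hat\ell_t<h$ with probability at least $1-n/h$. On this event there is no false alarm up to time $n$. If there is also no alarm in $\gamma$, then
\[
\log\Phi_n\leq\epsilon\sum_{t\leq n}\hat\ell_t\leq\epsilon(s+1)h\leq2/3<\log2\ .
\]
But a set $S$ as in the statement is nonempty and forces $\Phi_n>2$.
\end{IEEEproof}

\begin{theorem}[Arbitrary Families]\label{th:general}
For every family $\{F_\theta\}$ dominated by $F_0$, every $n\geq2s$, and every $\delta\in(0,1)$,
\begin{align}
\Pi_s\Big(\frac{3sn}{\delta}\Big)-\delta\ \leq\ \cC^*(s,n)\ \leq\ \Pi_s\Big(\frac{\delta^2n}{8s^2}\Big)+\delta\ .
\end{align}
\end{theorem}
\begin{IEEEproof}
In \eqref{eq:upa} we have $N\geq n/(4s)$. The choice $m=\delta^2n/(8s^2)$ gives $x\leq\delta^2/2$ and $xe^x\leq\delta^2$, which proves the upper bound.

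For the lower bound, represent a rule by the functions $\varphi_t=\P(\tau=t\mid\F_t)$, $t\leq n$. They are nonnegative, adapted, and sum to at most $1$, and every such tuple defines a rule. These tuples form a convex, weak$^*$ compact subset of $L^\infty(F_0^{\otimes n})^n$, on which $\P_{\theta,\gamma}(\tau\in\gamma)$ is linear and continuous. By the minimax theorem~\cite{Sion}, $\cC^*$ is the infimum of the optimal Bayes values over finitely supported priors on $(\theta,\gamma)$. Given such a prior, let $\pi$ be its $\theta$-marginal and $h=n/\delta$. By Lemma~\ref{le:pred} its Bayes value is at least $\Pi_s(3sn/\delta;\pi)-\delta$.
\end{IEEEproof}

\begin{theorem}[Logarithmic Dimension]\label{th:log}
In the logarithmic regime, with $s$ fixed, $r>1$, and $\kappa$ not an integer,
\begin{align}
\LP^*\to(s-k_0)^+\qquad\text{and}\qquad\cC^*(s,\lceil\eta\rceil)\to\one\{s>k_0\}\ .
\end{align}
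If $k_0\geq1$, then $\LL^*\to0$, and $\LP(\tau)\to0$ uniformly over feasible memoryless rules.
\end{theorem}
\begin{IEEEproof}
The limit of $\cC^*$ follows from Lemma~\ref{le:laplace}, using \eqref{eq:upa} with $m=\eta/L$ and Lemma~\ref{le:pred} with $h=\eta L$. Memoryless rules have $\LP=\LL$. In view of Lemma~\ref{le:uplog}, it remains to bound $\LP^*$ from below.

Take $\epsilon=1/\eta$ and fix $\delta\in(0,1)$. Call $t$ {\em flagged} if $\hat\ell_t\geq\eta L$ or $t>2\eta$. At each flagged instant, stop with probability $1-\delta$ using a fresh coin. With probability at least $1-2/L$, no nominal instant up to $2\eta$ is flagged. Hence the rule is feasible for large $\eta$.

Let $i>k_0$. If $\gamma_i>2\eta$, the $i$th term of $\LP$ equals $1-\delta$. Otherwise,
\[
\Phi_{\gamma_i}\geq\epsilon^i\Lambda(X_{\gamma_1},\dots,X_{\gamma_i})\ ,\qquad
\E\{\Phi_{\gamma_i-1}\mid X_\gamma\}\leq(1+\epsilon)^{2\eta}\sum_{S\subset\{\gamma_1,\dots,\gamma_{i-1}\}}\epsilon^{|S|}\Lambda(X_S)\ .
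\]
We have $f(i)>0$, and by convexity $f(j)\leq(1-1/i)f(i)$ for $0\leq j<i$. Lemma~\ref{le:laplace} and Markov's inequality give $\Phi_{\gamma_i}/\Phi_{\gamma_i-1}\geq\eta^{f(i)/(2i)}$ with probability $1-o(1)$, uniformly in $\theta$ and $\gamma$. On this event $\gamma_i$ is flagged. Since $\P_{\theta,\gamma}(\tau\geq\gamma_i)\geq\delta^s(1-2/L)$, the event also has probability $1-o(1)$ given $\tau\geq\gamma_i$. So every term with $i>k_0$ is at least $1-\delta-o(1)$, and we let $\delta\downarrow0$.
\end{IEEEproof}

The flags after time $2\eta$ are used only because $\LP$ allows arbitrarily distant change-points. The statement about $\cC^*$ is achieved by $\tau_{\rm p}$ itself.

\section{Quickest Search Rules in High Dimensions}\label{sec:many}

When $s$ is a power of $n$, the arguments of $\Pi_s$ in Theorem~\ref{th:general} differ by a power of $n$, and a finer analysis is needed. This section treats the Gaussian model with $n\to\infty$ and
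\begin{align}\label{eq:regime}
L=\log n\ ,\qquad\mu^2=2rL\ ,\qquad d=\lceil n^a\rceil\ ,\qquad r>0\ ,\quad 0<a<1\ .
\end{align}
Inequalities are asserted for large $n$. The positive constants $c$ and $C$ may change from line to line and depend only on fixed parameters. We write $Q$ for the standard Gaussian tail function and $\rho$ for the inner product of two unit vectors. We use the standard cap estimates
\begin{align}\label{eq:cap}
cd^{-1/2}(1-z^2)^{(d-1)/2}\leq\pi\{v:\langle u,v\rangle\geq z\}\leq(1-z^2)^{(d-1)/2}\ ,\qquad 0\leq z<1\ .
\end{align}

For $\epsilon\in(0,1)$ let
\begin{align}
w_v\dff\epsilon\ell_v\ ,\qquad g_v\dff1-\epsilon+w_v\ ,\qquad D(\epsilon)\dff\E_0\{g_v\log g_v\}\ .
\end{align}
Thus $D$ is the Kullback--Leibler divergence of $(1-\epsilon)F_0+\epsilon F_v$ from $F_0$. It is convex and increasing, with $D(0)=0$. We omit $v$ when it does not matter. Define $\epsilon_*$ and $s_*$ by
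\begin{align}\label{eq:star}
nD(\epsilon_*)=\frac d2\log\log n\ ,\qquad s_*\dff n\epsilon_*\ .
\end{align}

\subsection{Upper Bounds on the Objective Function}

\begin{lemma}[Moments]\label{le:mom}
Let $\epsilon=n^{-\beta}$, with $\beta$ in a compact subset of $(r,\infty)$. Put $p=\min\{2,(\beta+r)/(2r)\}$, $\alpha=(p-1)/2$, and $B=\E_0\{w^p\}=n^{rp(p-1)-\beta p}$. Then
\begin{gather}
\epsilon^2\leq n^{-c}B\ ,\qquad cB/\mu\leq D\leq CB\ ,\qquad \E_0\{w\log(1+w)\}\leq9D\ ,\label{eq:m1}\\
\E_0\{(1+w)^{1+\alpha}\log^2(1+w)\}\leq CB\ ,\qquad \E_0\{g^{1+\alpha}\one\{g>M\}\}\leq4M^{-\alpha}B\quad(M\geq2)\ ,\label{eq:m2}\\
\E_0\{w_u^qw_v^{p-q}\}=Be^{-q(p-q)\mu^2(1-\rho)}\qquad(0\leq q\leq p)\ .\label{eq:m3}
\end{gather}
If $\beta$ is bounded away from $3r$ and above it, then $D\sim\epsilon^2n^{2r}/2$.
\end{lemma}
\begin{IEEEproof}
Equation \eqref{eq:m3} is a Gaussian integral. Since $p-1\geq c$, we have $B\geq\epsilon^2n^c$. For \eqref{eq:m2}, use $(1+w)^{1+\alpha}\log^2(1+w)\leq Cw^p$, and $g\leq2w$ on $\{g>2\}$.

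Write $D=\E_0\{\phi(w-\epsilon)\}$ with $\phi(z)=(1+z)\log(1+z)-z$. For $z\geq0$ we have $\frac12z\log(1+z)\leq\phi(z)\leq\min\{Cz^p,z^2/2\}$, and for $-1\leq z\leq0$ we have $0\leq\phi(z)\leq z^2$. This gives $D\leq CB$. Treating $w\geq2\epsilon$ and $w<2\epsilon$ separately also gives
\begin{align}\label{eq:m4}
\E_0\{w\log(1+w)\}\leq8D+4\epsilon^2\ .
\end{align}
Under the tilted law $B^{-1}w^p\,dF_0$, the variable $\log w$ is Gaussian with variance $\mu^2$ and mean $(2rp-r-\beta)L$. This mean is $0$ if $p<2$, and is at most $0$ if $p=2$. With tilted probability at least $c/\mu$, $\log w$ exceeds its mean by an amount in $[0,1]$, and then $w\log(1+w)\geq cw^p$. So the left side of \eqref{eq:m4} is at least $cB/\mu$, which is much larger than $\epsilon^2$. This completes \eqref{eq:m1}.

In the last claim $p=2$ and $D\leq B/2+\epsilon^2$. Under the tilted law, $w\to0$ and $w/\epsilon\to\infty$ in probability, so $\phi(w-\epsilon)/w^2\to1/2$. Hence $D\geq(1-o(1))B/2$.
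\end{IEEEproof}

The exponent of $B$ is $-(\beta+r)^2/(4r)$ for $\beta\leq3r$, and $2r-2\beta$ otherwise. It is continuous and strictly decreasing, and it tends to $-r$ as $\beta\downarrow r$. If $r<1-a$, it equals $a-1$ at exactly one $\beta>r$. By \eqref{eq:m1} and the monotonicity of $D$, we then have $s_*=n^{\sigma_0+o(1)}$, where
\begin{align}\label{eq:sigma0}
\sigma_0=\begin{cases}(1+a)/2-r\ ,&4r\leq1-a\ ,\\ 1+r-2\sqrt{r(1-a)}\ ,&(1-a)/4<r<1-a\ .\end{cases}
\end{align}
For $r<1-a$ and $\epsilon\in[c\epsilon_*,\epsilon_*]$, Lemma~\ref{le:mom} therefore applies. In this case we set $M\dff L^{5/\alpha}$ and $\tilde g_v\dff\min\{g_v,M\}$, and obtain
\begin{align}\label{eq:scale}
nB\leq dL\ ,\qquad n\epsilon^2\leq dn^{-c}\ ,\qquad n\E_0\{g^{1+\alpha}\one\{g>M\}\}\leq4d/L^4\ .
\end{align}

Fix $\zeta>0$. For an alarm region $A\subset\mathbb R^d$, let
\begin{align}
G_A\dff\{v:F_v(A)>n^\zeta F_0(A)+n^{-2}\}
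\end{align}
be the set of directions against which $A$ does appreciably better than guessing. The next lemma shows that these directions cannot all be nearly orthogonal.

\begin{lemma}\label{le:geo}
There are $\delta\in(0,1)$ and $C$, depending only on $r$ and $\zeta$, such that for every $A$ and every finite measure $\nu$ on $G_A$,
\[
\nu(G_A)^2\leq n^C\,(\nu\otimes\nu)(\rho>\delta)\ .
\]
\end{lemma}
\begin{IEEEproof}
We may assume $\nu(G_A)=1$, in which case $F_0(A)>0$. Let $\bar\ell=\int\ell_v\,\nu(dv)$ and $k=\lceil3/\zeta\rceil+1$. By H\"older's inequality,
\[
(\E_0\{\bar\ell^k\})^{1/k}F_0(A)^{1-1/k}\geq\int F_v(A)\,\nu(dv)\geq\big(n^\zeta F_0(A)\big)^{1-1/k}n^{-2/k}\ .
\]
Hence $\E_0\{\bar\ell^k\}\geq n$. On the other hand,
\[
\E_0\{\bar\ell^k\}=\int\exp\Big(\mu^2\sum_{i<j}\langle v_i,v_j\rangle\Big)d\nu^{\otimes k}\leq n^{rk^2\delta}+k^2n^{rk^2}(\nu\otimes\nu)(\rho>\delta)\ .
\]
Choose $\delta$ so that $rk^2\delta\leq1/2$.
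\end{IEEEproof}

Let $\P_{\rm I}$ be the law under which $\theta\sim\pi$ and each $t\leq n$ is a change-point independently with probability $\epsilon$. This auxiliary law ignores the spacing constraint.

\begin{lemma}\label{le:nothing}
Suppose that (i) $r<1-a$ and $\epsilon=(1-\xi)\epsilon_*$ for a fixed $\xi\in(0,1)$, or (ii) $\epsilon=d/(nL^2)$. Then $\P_{\rm I}(\theta\in G_A)\leq e^{-d/L^2}$ for every region $A$ chosen from $X_1,\dots,X_n$ and an independent seed.
\end{lemma}
\begin{IEEEproof}
Given $\theta=v$, the data have likelihood ratio $Z_v=\prod_{t\leq n}g_v(X_t)$. For events $\cE_v$ chosen below, apply Lemma~\ref{le:geo} to the measure $\nu(dv)=\one\{v\in G_A\}\one_{\cE_v}Z_v\,\pi(dv)$. A change of measure and the Cauchy--Schwarz inequality give
\[
\P_{\rm I}(\theta\in G_A)\leq\P_{\rm I}(\cE_\theta^c)+\sqrt{n^C\Sigma}\ ,\qquad
\Sigma\dff\iint_{\rho>\delta}\E_\infty\{Z_uZ_v\one_{\cE_u\cap\cE_v}\}\,\pi(du)\pi(dv)\ .
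\]
It suffices to show that $\P_{\rm I}(\cE_\theta^c)\leq e^{-cd/L^{3/2}}$ and $\Sigma\leq e^{-cd}$. Put $\lambda=1/L$.

{\em Case (ii).} Let $\cE_v=\{Z_v\leq e^{d/\sqrt L}\}$. By convexity, $\E_0\{g^{1+\lambda}\}\leq1+\epsilon\E_0\{\ell^{1+\lambda}\}\leq1+\epsilon e^{2r}$. Markov's inequality for $Z_\theta^\lambda$ gives $\P_{\rm I}(\cE_\theta^c)\leq\exp(e^{2r}d/L^2-d/L^{3/2})$. By \eqref{eq:cap}, $\Sigma\leq e^{d/\sqrt L}(1-\delta^2)^{(d-1)/2}\leq e^{-cd}$.

{\em Case (i), the events.} Let $\tilde Z_v=\prod_{t\leq n}\tilde g_v(X_t)$, $K=(1-\xi/2)\frac d2\log L$, and
\[
\cE_v=\{Z_v\leq e^K\}\cap\{Z_v\leq e^{d/\sqrt L}\tilde Z_v\}\ .
\]
Taylor's theorem gives $g^\lambda\leq1+\lambda\log g+\frac12\lambda^2\max\{1,g^\lambda\}\log^2g$. Moreover $g\leq1+w$, and $\log^2g\leq4\epsilon^2$ when $g<1$. By \eqref{eq:m1} and \eqref{eq:m2},
\[
\E_0\{g^{1+\lambda}\}\leq1+\lambda D+C\lambda^2B=1+(1+o(1))\lambda D\ .
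\]
Convexity of $D$ gives $nD\leq(1-\xi)\frac d2\log L$. Markov's inequality for $Z_\theta^\lambda$ now yields $\P_{\rm I}(Z_\theta>e^K)\leq e^{-d/L}$. By \eqref{eq:scale}, the $\P_{\rm I}$-mean of $(Z_\theta/\tilde Z_\theta)^\alpha$ is at most $e^{4d/L^4}$. So the second condition in $\cE_\theta$ also fails with probability at most $e^{-d/L}$.

{\em Case (i), the integral.} Let $\omega=L^{-1+\xi/4}$. By \eqref{eq:cap}, the pairs with $\rho>1-\omega$ contribute at most $e^K(2\omega)^{(d-1)/2}\leq e^{-d}$ to $\Sigma$. For the other pairs, note that $\E_0\{\tilde g\}\leq1$ and $-\epsilon\leq\tilde g-1\leq\min\{w,M\}\leq Mw^{p/2}$. By \eqref{eq:m3},
\[
\E_0\{\tilde g_u\tilde g_v\}\leq1+\E_0\{(\tilde g_u-1)(\tilde g_v-1)\}\leq1+\epsilon^2+M^2Be^{-\mu^2\omega/4}\ .
\]
The last exponential is smaller than any power of $1/L$, so \eqref{eq:scale} gives $\E_\infty\{\tilde Z_u\tilde Z_v\}\leq e^{o(d)}$. These pairs therefore contribute at most $e^{2d/\sqrt L+o(d)}(1-\delta^2)^{(d-1)/2}\leq e^{-cd}$.
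\end{IEEEproof}

\begin{theorem}[Upper Bound]\label{th:uppoly}
Assume \eqref{eq:regime} and fix $\xi>0$. Then $\cC^*(s,n)\to0$ in each of the following cases:
\begin{enumerate}
\item[(a)] $r<1-a$ and $s\leq(1-\xi)s_*$;
\item[(b)] $s\leq n^{a-\xi}$;
\item[(c)] $r<1$ and $s\leq n^{(1-\sqrt r)^2-\xi}$, even if $\theta$ is known.
\end{enumerate}
Moreover, if $s\leq n^{1-\xi}$, then $\cC(\tau)\to0$ uniformly over memoryless rules.
\end{theorem}
\begin{IEEEproof}
We may take $\xi$ small. Let $\P_{\rm M}$ be the law under which $\theta\sim\pi$ and, successively, each $t\leq n$ with $t-1\notin\gamma$ is put in $\gamma$ with probability $\epsilon$. This law respects the spacing constraint. In every case we will choose $\epsilon\leq n^{-c}$ with $n\epsilon\to\infty$ and $s\leq(1-c)n\epsilon$. The gaps between change-points are independent, with mean $1+1/\epsilon$ and variance at most $\epsilon^{-2}$. Hence $\P_{\rm M}(|\gamma|\geq s)\to1$, and $\cC(\tau)\leq(1+o(1))\P_{\rm M}(\tau\in\gamma)$.

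Let $A_t$ be the alarm region at time $t$, a function of the past and the seed. Let $H_t=\{\tau\geq t,\ t-1\notin\gamma\}$. Then
\[
\P_{\rm M}(\tau\in\gamma)=\epsilon\sum_{t\leq n}\E_{\rm M}\{\one_{H_t}F_\theta(A_t)\}\ ,\qquad
(1-\epsilon)\sum_{t\leq n}\E_{\rm M}\{\one_{H_t}F_0(A_t)\}\leq1\ ,
\]
where the second expression is a probability of disjoint false alarm events. Suppose that, for each $t$, $F_\theta(A_t)\leq yF_0(A_t)+z$ outside an event of probability at most $z$. It follows that
\begin{align}\label{eq:budget}
\P_{\rm M}(\tau\in\gamma)\leq2\epsilon(y+nz)\ .
\end{align}

For (a) take $\epsilon=(1-\xi/2)\epsilon_*$, and for (b) take $\epsilon=d/(nL^2)$. In both cases $n\epsilon^2\leq dn^{-c}$. We have $d\P_{\rm M}/d\P_{\rm I}\leq(1-\epsilon)^{-|\gamma|}$, and the square of this bound has $\P_{\rm I}$-mean at most $e^{3n\epsilon^2}$. By the Cauchy--Schwarz inequality and Lemma~\ref{le:nothing},
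\[
\P_{\rm M}(\theta\in G_{A_t})^2\leq e^{3n\epsilon^2-d/L^2}\leq n^{-4}\ .
\]
So \eqref{eq:budget} applies with $y=n^\zeta$ and $z=n^{-2}$, and its right side tends to zero if $\zeta$ is small.

For a memoryless rule, $A_t$ is independent of $\theta$. Lemma~\ref{le:geo}, applied to the restriction of $\pi$ to $G_{A_t}$, and \eqref{eq:cap} give $\pi(G_{A_t})\leq n^{-2}$. The same $y$ and $z$ work, with $\epsilon=n^{-\xi/2}$ and $\zeta<\xi/2$.

For (c), the most powerful test of size $1/n$ has power $\psi=Q(Q^{-1}(1/n)-\mu)=n^{-(1-\sqrt r)^2+o(1)}$. Optimal power is increasing and concave in the size, so $F_\theta(A)\leq n\psi F_0(A)+\psi$ for all $\theta$ and $A$. Apply \eqref{eq:budget} with $n\epsilon=n^{(1-\sqrt r)^2-\xi/2}$.
\end{IEEEproof}

\subsection{Projected Shewhart Test}

Let $r<1-a$, $\epsilon=\epsilon_*$, and $\eta=nL$. Before observing $X_t$, draw a direction $\hat\theta_t$ from the distribution
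\begin{align}\label{eq:gibbs}
\pi_t(dv)\ \propto\ \prod_{i<t}\tilde g_v(X_i)\ \pi(dv)\ ,
\end{align}
and run the Shewhart test along it:
\begin{align}
\tau_{\rm d}\dff\inf\{t:\langle\hat\theta_t,X_t\rangle\geq Q^{-1}(1/\eta)\}\ .
\end{align}
The test does not use $s$. At every nominal instant its conditional alarm probability is exactly $1/\eta$, so $\E_\infty\{\tau_{\rm d}\}=\eta$. In the analysis, $\hat\theta_t$ is drawn for all $t$, whether or not the test has stopped.

\subsection{Optimality of the Projected Shewhart Test}

\begin{lemma}\label{le:all}
Let $r<1-a$ and fix $\xi,\delta>0$. Then $\P_{\theta,\gamma}(\langle\hat\theta_t,\theta\rangle<1-\delta)\to0$, uniformly over all $\theta$, $\gamma$, and $t\leq n$ such that at least $(1+\xi)s_*$ change-points precede $t$.
\end{lemma}
\begin{IEEEproof}
Write the number of preceding change-points as $Jn\epsilon$, where $J\geq1+\xi$, and let $\rho=\langle\theta,v\rangle$. Let $I$ be the total mass of the right side of \eqref{eq:gibbs}, and let $I'$ be its mass on $\{\rho<1-\delta\}$. We show that $I'\leq e^{Jd}$ and $I\geq e^{2Jd}$ with probability $1-o(1)$, which proves the lemma.

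{\em Bound on $I'$.} The factor of a nominal sample has mean at most $1$. Since $\tilde g_v\leq1+Mw_v^{p-1}$, equation \eqref{eq:m3} shows that for $\rho<1-\delta$,
\[
\E_\theta\{\tilde g_v\}\leq1+\epsilon^{-1}M\,\E_0\{w_\theta w_v^{p-1}\}\leq1+\epsilon^{-1}MBn^{-c}\ .
\]
By \eqref{eq:scale}, $\E\{I'\}\leq\exp(JnMBn^{-c})=e^{o(Jd)}$. Markov's inequality gives the bound.

{\em Bound on $I$.} Let $V=\{v:\rho\geq1-1/(L\log L)\}$. By \eqref{eq:cap} and \eqref{eq:star}, $\log\pi(V)\geq-(1+o(1))nD$. By Jensen's inequality,
\[
\log I\geq\log\pi(V)+\sum_{i<t}U_i\ ,\qquad U_i\dff\int\log\tilde g_v(X_i)\,\pi(dv\mid V)\ .
\]
The $U_i$ are independent. Put $m_0=\E_0\{\log\tilde g_\theta\}\in[-2\epsilon,0]$ and $m_1=\E_\theta\{\log\tilde g_\theta\}$. By \eqref{eq:m1}, $\epsilon m_1\leq9D$ and $\epsilon^2=o(D)$. By \eqref{eq:scale},
\[
m_0+\epsilon m_1\geq\E_0\{g\log\tilde g\}-2\epsilon^2\geq(1-o(1))D\ .
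\]

A nominal $U_i$ has mean $m_0$. Under $F_\theta$, the variable $w_v$ has the law of $qw_\theta$, where $q=e^{-\mu^2(1-\rho)}\leq1$, and $q\to1$ uniformly on $V$. The map $w\mapsto\log\min\{1-\epsilon+w,M\}$ is concave and is at least $-2\epsilon$ at $w=0$. Hence $\E_\theta\{\log\tilde g_v\}\geq qm_1-2\epsilon$, and at a change-point $\epsilon\E\{U_i\}\geq\epsilon m_1-o(D)$. As $m_0\leq0$ and $J\geq1$,
\[
\sum_{i<t}\E\{U_i\}\geq nm_0+Jn\big(\epsilon m_1-o(D)\big)\geq(1-o(1))JnD\ .
\]

For the variance, use $\log^2\tilde g\leq\log^2(1+w)+4\epsilon^2$, $q\leq1$, and \eqref{eq:m2}. They give $\E\{U_i^2\}\leq CB$ at nominal instants and $\E\{U_i^2\}\leq CB/\epsilon$ at change-points. The sum thus has variance at most $CJnB\leq CJdL$. By Chebyshev's inequality it is within $Jd$ of its mean with probability $1-o(1)$. On this event, since $J-1\geq J\xi/(1+\xi)$ and $nD=\frac d2\log L$, we get $\log I\geq cJd\log L-Jd\geq2Jd$.
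\end{IEEEproof}

\begin{theorem}[Polynomial Dimension]\label{th:poly}
Assume \eqref{eq:regime}, let $s\leq n/2$, and fix $\xi>0$. Define
\begin{align}\label{eq:sigma}
\sigma(r,a)\dff\begin{cases}
(1-\sqrt r)^2\ ,&2\sqrt r+\sqrt a\leq1\ ,\\
(1+a)/2-r\ ,&2\sqrt r+\sqrt a>1\text{ and }4r\leq1-a\ ,\\
1+r-2\sqrt{r(1-a)}\ ,&(1-a)/4<r<1-a\ ,\\
a\ ,&r\geq1-a\ .
\end{cases}
\end{align}
\begin{enumerate}
\item $\cC^*(s,n)\to0$ if $s\leq n^{\sigma-\xi}$, and $\cC^*(s,n)\to1$ if $s\geq n^{\sigma+\xi}$.
\item In the second and third cases of \eqref{eq:sigma}, $\cC^*(s,n)\to0$ if $s\leq(1-\xi)s_*$, and $\cC^*(s,n)\to1$ if $s\geq(1+\xi)s_*$. When $4r<1-a$, we have $s_*\sim n^{-r}\sqrt{nd\log\log n}$.
\end{enumerate}
In each case the limit $1$ is attained by a rule with average run length $n\log n$.
\end{theorem}
\begin{IEEEproof}
First let $r<1-a$. For $4r\leq1-a$, the inequality $\sigma_0\leq(1-\sqrt r)^2$ is equivalent to $\sqrt a\leq1-2\sqrt r$. For $4r>1-a$, both inequalities fail. Hence $\sigma=\max\{\sigma_0,(1-\sqrt r)^2\}$, and $\sigma_0$ is strictly the larger term in the second and third cases. The limits $0$ follow from Theorem~\ref{th:uppoly}(a) and (c). The formula for $s_*$ follows from the last claim of Lemma~\ref{le:mom}.

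For the limits $1$, it suffices to show that $\cC(\tau_{\rm d})\to1$ when, for some fixed $\xi'>0$,
\[
s\geq(1+2\xi')s_*\qquad\text{and}\qquad s\geq n^{(1-\sqrt r)^2+\xi'}\ .
\]
Call $\gamma_i$ {\em good} if $\langle\hat\theta_{\gamma_i},\theta\rangle\geq1-\delta$. This is decided before $X_{\gamma_i}$ is observed. At least $cs$ change-points are preceded by $(1+\xi')s_*$ others. By Lemma~\ref{le:all} and Markov's inequality, at least $cs/2$ change-points are good with probability $1-o(1)$. At a good change-point, the conditional probability of crossing the threshold is at least
\[
\psi'=Q\big(Q^{-1}(1/\eta)-(1-\delta)\mu\big)=n^{-(1-(1-\delta)\sqrt r)^2+o(1)}\ .
\]
For small $\delta$ we have $s\psi'\to\infty$. The probability of $cs/2$ good change-points without a crossing is at most $(1-\psi')^{cs/2}\to0$. The probability of a false alarm by time $n$ is at most $1/L$. Hence $\cC(\tau_{\rm d})\to1$.

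Now let $r\geq1-a$. The limit $0$ is Theorem~\ref{th:uppoly}(b). For $r'<1-a$, replace $X_t$ by $\sqrt{r'/r}\,X_t+\sqrt{1-r'/r}\,X_t'$, where the $X_t'$ are independent standard Gaussian vectors. This produces the model with parameter $r'$. Since $\sigma(r',a)\to a$ as $r'\uparrow1-a$, the limit $1$ follows from the case already proved.
\end{IEEEproof}

\section{Numerical Results}\label{sec:num}

The entries below are values of the limiting formulas \eqref{eq:f} and \eqref{eq:sigma}. They are not simulations.

\begin{center}
\begin{tabular}{c|ccc}
$k_0$&$b=2$&$b=8$&$b=32$\\\hline
$r=1.5$&3&15&60\\
$r=2$&1&5&20\\
$r=3$&0&1&6
\end{tabular}
\qquad
\begin{tabular}{c|c|ccc}
$\sigma$&$\theta$ known&$a=0.25$&$a=0.5$&$a=0.75$\\\hline
$r=0.04$&0.640&0.640&0.710&0.835\\
$r=0.25$&0.250&0.384&0.543&0.750\\
$r=0.64$&0.040&0.254&0.500&0.750
\end{tabular}
\end{center}

The left table gives the number of change-points that must be missed in the logarithmic regime. For $r=b=2$ we have $f(1)=1-\log3<0<2-\log5=f(2)$, so $k_0=1$. With $s=2$, the optimal Pollak-like value then tends to $2$ if the direction is known and to $1$ if it is unknown. For memoryless rules with an unknown direction it tends to $0$.

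The right table gives the exponent in polynomial dimension, where memoryless rules cannot achieve any exponent below $1$. For $r=0.04$, the exponent is that of a known direction up to $d=n^{0.36}$.

The entry for $r=0.04$ and $a=0.75$ separates search from detection. The statistic $\|\sum_{t\leq n}X_t\|^2/n$ is chi-squared with $d$ degrees of freedom and noncentrality $s^2\mu^2/n$. It therefore reveals the presence of changes once $s\geq n^{1/2+a/4}=n^{0.6875}$. That many change-points would also suffice for the search if $\theta$ were known. With $\theta$ unknown, the search requires $n^{0.835+o(1)}$ of them.

\section{Conclusion}\label{sec:con}

When several one-sample changes share an unknown distribution, memoryless tests can fail completely while a Shewhart test that learns from missed change-points succeeds. We have bounded the maximin probability of success for every dominated family. For a Gaussian shift of unknown direction and logarithmic energy, we have found the number of change-points needed in logarithmic dimension (for $r>1$, off the boundary cases) and its exponent in dimension $n^a$ with $0<a<1$. In the first and fourth cases of \eqref{eq:sigma}, only the exponent is determined. The tests integrate over the sphere, and we do not know whether the same performance can be reached in polynomial time.

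\end{document}
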